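# The Worst-Case Cost of the Small Learning Rate Dilemma in Padam with Decaying Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Padam (Chen et al., 2020) interpolates between the momentum method ($p=0$) and AMSGrad ($p=1/2$). It was designed to resolve the "small learning rate dilemma": steps small enough to prevent overshooting in some coordinates are too small to move the others. We show that in the worst case the dilemma persists for every $p\in(0,1/2]$, even with exact gradients of a smooth, strongly convex function.

Fix $p$ and the momentum parameters, on which all constants depend. Take a sufficiently large condition number $\kappa$, a horizon $T\ge\kappa$ and a dimension $d\ge C\log^2T$. For every nonincreasing step-size schedule chosen in advance, we construct a function on which all of the first $T$ iterates have normalized error $\Omega(\min\{1,d(\kappa/T)^{1/p}/\log T\})$. A constant step size nearly matches this bound at high accuracy. For $\exp(-c\sqrt d)\le\epsilon\le(2\kappa d)^{-C}$, the best such schedule needs $\widetilde\Theta(\kappa(d/\epsilon)^p)$ iterations, against $O(\kappa\log(1/\epsilon))$ at $p=0$. Some growth of the dimension is necessary, since step decay always succeeds within $(2\kappa)^{O(d)}\log(1/\epsilon)$ iterations.

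## 1 Introduction

Adaptive gradient methods give each coordinate its own learning rate. AMSGrad (Reddi et al., 2018) divides a common base learning rate by the square root of a running maximum of second moments. Chen et al. (2020) pointed out a conflict in this design. Coordinates that have seen only small gradients overshoot unless the base rate is small. A small base rate, especially after decay, leaves the other coordinates nearly motionless. They called this the *small learning rate dilemma* and argued that it worsens with the exponent in the denominator. Their remedy, Padam, replaces the square root by a power $p\le1/2$.

That argument is informal. Their convergence theorem treats a constant step size in the stochastic nonconvex setting, where SGD also converges only polynomially, so it does not measure the dilemma. There is also an apparent way around the conflict: move the slow coordinates first with large steps, then remove the overshoot with small ones. This leads to the following question.

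*How much of the dilemma can be removed by choosing $p$ and the decay schedule well?*

We study this question on smooth, strongly convex functions with exact gradients. The method with $p=0$ converges linearly there, so any polynomial slowdown is caused by adaptivity. Throughout, $p,\beta_1,\beta_2$ are fixed, and schedules are nonincreasing and chosen before the function. Our contributions are as follows.

- We prove that for large enough $\kappa$, $T\ge\kappa$ and $d\ge C\log^2T$, every schedule has worst-case best-iterate error
$$\Omega\Big(\min\Big\{1,\ \frac d{\log T}\Big(\frac\kappa T\Big)^{1/p}\Big\}\Big).$$
A simpler example works for all $\kappa\ge5$ when $d>T$, with $d/T$ in place of $d/\log T$.

- We prove a nearly matching upper bound at high accuracy. For large enough $\kappa$ and $\exp(-c\sqrt d)\le\epsilon\le(2\kappa d)^{-C}$, the optimal complexity is $\widetilde\Theta(\kappa(d/\epsilon)^p)$. In this range a larger $p$ does make the dilemma worse, no positive $p$ removes it, and decay gains at most logarithmic factors over a constant step.

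- We determine the effect of a small floor $\delta$ on the second moments. In the same range, the complexity becomes $\widetilde\Theta(\kappa(\delta+\epsilon/d)^{-p})$.

- We show that the obstruction needs a growing dimension. For fixed $\kappa$ and $d=o(\log(1/\epsilon))$, step decay needs only $\epsilon^{-o(1)}$ iterations.

These results concern the objective being optimized. They do not contradict the convergence theorem of Chen et al., and they make no claim about test error.

### 1.1 Additional Related Work

Known fast rates for coordinate-wise methods typically keep the denominator away from zero. Chakrabarti and Baranwal (2024) obtain linear rates for AdaGrad and Adam-type methods under the Polyak–Łojasiewicz inequality, with a step-size limit that depends on a positive stabilizer. Vaswani et al. (2020) analyze AMSGrad under interpolation with a lower bound on the preconditioner, and expect the dependence on that bound to be unavoidable for constant steps. Xie et al. (2020) prove linear convergence of the scalar method AdaGrad-Norm. Zhou et al. (2024) continue the nonconvex analysis of Chen et al.

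The closest lower bound we know is due to Vaswani, Sun and Babanezhad (2026). It gives $\Omega(1/T)$ for deterministic AMSGrad with restricted steps on the one-dimensional logistic loss. That loss is not strongly convex, and the bound also applies to gradient descent. Yang et al. (2023) give lower bounds for scalar AMSGrad with power-law schedules, without strong convexity. It is well known that sign and signed-power updates oscillate at a constant step size (see, e.g., Lu et al., 2026). We are not aware of an earlier polynomial lower bound for AMSGrad or Padam with exact gradients under strong convexity that covers every decaying schedule.

We use several existing ideas. Changing a function where the algorithm has not yet looked is the resisting-oracle method of Nemirovski and Yudin (1983). Our simpler example uses the tridiagonal chain of Nesterov (2004). Drori and Shamir (2020) build schedule-dependent instances for SGD from fresh coordinates. Goujaud et al. (2023) prescribe heavy-ball trajectories and realize them by the interpolation theorem of Taylor et al. (2017), which we also use. Our upper bound uses a momentum identity exploited by Alacaoglu et al. (2020).

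Section 2 reviews the algorithm, Section 3 outlines the construction, Section 4 states the results, and Section 5 concludes. The appendices contain all proofs.

**Notation.** Vectors are bold, and their powers, quotients and maxima are taken entrywise. When discussing one coordinate, we drop the bold face and its index. We write $\|\cdot\|$ for the Euclidean norm, $\|\mathbf x\|_P^2=\mathbf x^\top P\mathbf x$, and $z_+=\max\{z,0\}$. Positive constants $c,C$ depend only on $(p,\beta_1,\beta_2)$, and unsubscripted ones may change between occurrences. The notation $\widetilde\Theta$ hides powers of $\log(1/\epsilon)$.

## 2 Review of Partially Adaptive Momentum Estimation

Fix $p\in(0,1/2]$ and $\beta_1,\beta_2\in[0,1)$, and write $\beta=\beta_1$. Starting from $\mathbf m_0=\mathbf v_0=\mathbf 0$ and $\hat{\mathbf v}_0=\delta\mathbf 1$, Padam with exact gradients $\mathbf g_t=\nabla f(\mathbf x_t)$ iterates
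$$\mathbf m_t=\beta\mathbf m_{t-1}+(1-\beta)\mathbf g_t,\qquad \mathbf v_t=\beta_2\mathbf v_{t-1}+(1-\beta_2)\mathbf g_t^2,$$
$$\hat{\mathbf v}_t=\max(\hat{\mathbf v}_{t-1},\mathbf v_t),\qquad \mathbf x_{t+1}=\mathbf x_t-\alpha_t\mathbf m_t/\hat{\mathbf v}_t^{\,p}.$$
The algorithm of Chen et al. is the case $\delta=0$. A coordinate with $\hat v_t=0$ has $m_t=0$ and does not move. Our results also allow a floor $\delta>0$, so they do not rely on this convention.

A *schedule* is a sequence $\alpha_1\ge\dots\ge\alpha_T>0$. The *effective learning rate* $r_t=\alpha_t/\hat v_t^{\,p}$ of each coordinate is then nonincreasing. We will often use two immediate facts about a coordinate. With $\bar g_t=\max_{j\le t}|g_j|$,
$$|m_t|\le\bar g_t,\qquad (1-\beta_2)\bar g_t^2\le\hat v_t\le\max\{\delta,\bar g_t^2\},\tag{1}$$
$$\hat v_t\le\max\{\hat v_{t-1},g_t^2\}.\tag{2}$$

## 3 The Proposed Construction

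This section is an informal guide to the lower bound. Put
$$a_t=\alpha_t^{1/(2p)}.$$
Consider a coordinate of unit curvature at distance $z$ from its optimum, which has seen no larger gradient. It moves by about $\alpha_tz^{1-2p}$, so it overshoots when $z\ll a_t$. Together, $d$ such coordinates can hold an error of order $d\alpha_t^{1/p}$.

In contrast, consider a coordinate that once saw a gradient of order one and now has curvature $1/\kappa$. It needs about $\kappa/\alpha_t$ steps to respond to a change in its optimum.

To stop a schedule from treating these two problems in turn, we hide the optimum of the slow coordinate. It is determined by a small modification of the function, supported in a region that the iterates cannot enter until the overshoot subsides. By then the slow coordinate has effective learning rate $O(\kappa/T)$, which is too small.

The main difficulty is that overshooting tends to cure itself, because it increases $\hat v_t$. Using fresh coordinates at every step avoids this but loses a factor $T$ in dimension. We instead use four blocks of coordinates each time the step size halves. In one block we freeze $\hat{\mathbf v}_t$ and make the iterates jump among nearly orthogonal vertices of a cube. The other three cover the transitions. We then show that a single smooth, strongly convex function produces the whole trajectory.

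## 4 Convergence Analysis

We consider pairs $(f,\mathbf x_1)$ that satisfy the following assumptions.

**Assumption 1 (Curvature).** The function $f:\mathbb R^d\to\mathbb R$ is $1$-smooth and $1/\kappa$-strongly convex.

**Assumption 2 (Initial gap).** $f(\mathbf x_1)-f^*\le1$, where $f^*=\min f$.

Call this class $\mathcal F_d(\kappa)$. The normalization loses no generality. Suppose $f$ is $L$-smooth and $L/\kappa$-strongly convex, with initial gap at most $\Delta$. Then $f(\sqrt{\Delta/L}\,\cdot)/\Delta$ satisfies both assumptions, and the two runs of Padam correspond under
$$(\alpha_t,\delta)\ \mapsto\ \big(L^{1-p}\Delta^{-p}\alpha_t,\ \delta/(L\Delta)\big).\tag{3}$$

Our main result is the following lower bound.

**Theorem 1.** There are constants $\kappa_0,c,C$, depending only on $(p,\beta_1,\beta_2)$, with the following property. Let $T\ge\kappa\ge\kappa_0$, $d\ge C\log^2T$ and $0\le\delta\le c(\kappa/T)^{1/p}$. For every schedule there is $(f,\mathbf x_1)\in\mathcal F_d(\kappa)$ such that
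$$\min_{t\le T}f(\mathbf x_t)-f^*\ \ge\ c\min\Big\{1,\ \frac d{\log T}\Big(\frac\kappa T\Big)^{1/p}\Big\}.$$

**Remark 1.** The schedule may depend on $T,d,\kappa$ and may begin with arbitrarily large steps. The bound applies to every rule that outputs one of the iterates, including the random rule of Chen et al.

The constant $\kappa_0$ in our proof is large. In higher dimension a small condition number suffices.

**Theorem 2.** Let $d>T\ge\kappa\ge5$ and $0\le\delta\le c(\kappa/T)^{1/p}$. For every schedule there is $(f,\mathbf x_1)\in\mathcal F_d(\kappa)$ such that
$$\min_{t\le T}f(\mathbf x_t)-f^*\ \ge\ c\min\Big\{1,\ \frac dT\Big(\frac\kappa T\Big)^{1/p}\Big\}.$$

The next theorem needs neither a positive floor nor any relation between $\beta_1$ and $\beta_2$.

**Theorem 3.** Let $\kappa,d\ge1$, $\delta\in[0,1]$ and $0<\epsilon\le(2\kappa d)^{-C}$. There is a constant step size of order $(\delta+\epsilon/d)^p$ such that, on all of $\mathcal F_d(\kappa)$, some iterate has error at most $\epsilon$ within
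$$C\kappa\,(\delta+\epsilon/d)^{-p}\log(1/\epsilon)$$
iterations.

Let $\mathcal T(\epsilon)$ be the least $T$ for which some schedule guarantees $\min_{t\le T}f(\mathbf x_t)-f^*\le\epsilon$ on all of $\mathcal F_d(\kappa)$.

**Corollary 1.** If $\kappa\ge\kappa_0$, $0\le\delta\le c$ and $\exp(-c\sqrt d)\le\epsilon\le(2\kappa d)^{-C}$, then
$$c\kappa\Big(\delta+\frac{\epsilon\log(1/\epsilon)}d\Big)^{-p}\le\mathcal T(\epsilon)\le C\kappa\Big(\delta+\frac\epsilon d\Big)^{-p}\log\frac1\epsilon .$$

**Remark 2.** With $\delta=0$, this gives $\widetilde\Theta(\kappa\sqrt{d/\epsilon})$ for AMSGrad. It gives $\widetilde\Theta(\kappa(d/\epsilon)^{1/8})$ for the exponent that Chen et al. use in image classification. A fixed floor restores linear convergence, but in this range no schedule avoids the factor $\delta^{-p}$ once $\delta\ge\epsilon\log(1/\epsilon)/d$.

Finally, Theorem 1 cannot hold without some condition on the dimension.

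**Theorem 4.** Let $\kappa,d\ge1$, $\delta\in[0,1]$ and $0<\epsilon\le1/2$. A piecewise constant schedule with $d+1$ stages achieves $\mathcal T(\epsilon)\le(2\kappa)^{Cd}\log(1/\epsilon)$.

**Remark 3.** Fix $\kappa\ge\kappa_0$ and $\delta=0$. As $\epsilon\to0$, the complexity is $\epsilon^{-o(1)}$ for $d=o(\log(1/\epsilon))$, and $\epsilon^{-p+o(1)}$ for $d=\lceil C\log^2(1/\epsilon)\rceil$.

## 5 Conclusions and Future Work

In the range of Corollary 1, the small learning rate dilemma costs a factor $(d/\epsilon)^p$, up to logarithms, under the best decay schedule. Partial adaptivity lowers the exponent of this cost but leaves it polynomial.

Our lower bounds do not cover warm-up, restarts, step sizes chosen during the run, averaging of iterates, or momentum parameters that vary with $T$. We also leave open the exact complexity at moderate accuracy, and in dimensions between $\log(1/\epsilon)$ and $\log^2(1/\epsilon)$.

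## A Proof of the Main Theory

### A.1 Proof of Theorem 1

By (3), it suffices to find an instance of condition number at most $\kappa$ whose smoothness and initial gap are bounded by constants independent of the schedule. Fix a schedule and recall that $a_t=\alpha_t^{1/(2p)}$. We need four lemmas. The first two describe one coordinate when its effective learning rate is small or large.

**Lemma 1.** For $t\ge t_0$, let $m_t=\beta m_{t-1}+(1-\beta)g_t$ and $z_{t+1}=z_t-r_tm_t$, where $0\le r_t\le(1-\beta)/4$. Suppose $z_{t_0}\ge0$, $m_{t_0-1}\le0$, and $g_t\le(z_t)_++\eta$ for all $t\ge t_0$, with $\eta\ge0$. Then $z_t\ge-2\eta\sum_{j=t_0}^{t-1}r_j$ for all $t\ge t_0$.

**Lemma 2.** Run Padam from $z_1\ne0$ on a scalar function $\chi$ for which $\chi'(z)/z\in[\nu,1]$ is a nondecreasing function of $|z|$, where $\nu>0$. Suppose $\max\{\delta,g_j^2\}^p\le(1-\beta)\nu\alpha_j/8$ for all $j\le t$. Then, for all $j\le t$,
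$$|z_{j+1}|\ge3|z_j|,\qquad \frac{c\,\alpha_j|g_j|}{\max\{\delta,g_j^2\}^p}\le|z_{j+1}|\le C\alpha_j|g_j|^{1-2p}.$$

We next define the slow coordinate. Let $1/T\le\nu\le1$, $0<A\le\sqrt{1-\beta_2}/2$ and $D=A/\sqrt\nu$. The *slow run* is the run of Padam from $u_1=D+1$ on
$$\chi(u)=\frac\nu2u^2+\frac{1-\nu}2(|u|-D)_+^2 .$$
Let $r_*=c_1/(\nu T)$, where $c_1$ is fixed in the proof of Lemma 3. The times $t\le T$ at which the effective learning rate of the slow run exceeds $r_*$ form an initial segment $\{1,\dots,n\}$, possibly empty. Since $\chi'(u_1)\ge1$, (1) gives
$$a_t\ge a_*:=\sqrt{1-\beta_2}\;r_*^{1/(2p)}\qquad(t\le n).\tag{4}$$

**Lemma 3.** Let $F:\mathbb R^{d-1}\to\mathbb R$ be $1$-strongly convex and $L$-smooth, with minimum $F(\mathbf 0)=0$. Suppose Padam on $F$ satisfies $\|\mathbf y_t\|\ge A$ for all $t\le n$. Then there is a $(3\nu/4)$-strongly convex, $(L+1/4)$-smooth function $f$ on $\mathbb R^d$ such that the run from $(u_1,\mathbf y_1)$ has initial gap at most $F(\mathbf y_1)+2$ and satisfies $f(\mathbf x_t)-f^*\ge cA^2$ for all $t\le T$.

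For the overshooting coordinates, let $k\ge128\log T$ be even and put $c_0=((1-\beta)/8)^{1/(2p)}$. The *seed run* is the run of Padam on $z^2/2$ from $z_1=k^{-1/2}$. Let $\tau$ be its first time with $|z_\tau|>c_0a_\tau$, and set $\tau=\infty$ if there is none.

**Lemma 4.** There are constants $c_2,c_3,L_0$ with the following property. Let $1\le n\le T$, $\delta\le c_2a_n^2$ and $d-1\ge k$. If $\tau\le n$, assume also that $d-1\ge4k(1+\log_2(\alpha_\tau/\alpha_n))$. Then there are a unit vector $\mathbf y_1$ and a $1$-strongly convex, $L_0$-smooth function $F$ on $\mathbb R^{d-1}$, with minimum $F(\mathbf 0)=0$, on which Padam satisfies
$$\|\mathbf y_t\|\ge c_3\min\{1,\sqrt k\,a_t\}\qquad(t\le n).$$

*Proof of Theorem 1.* Set $L=L_0+1/4$, $\kappa_0=2L$ and $\nu=4L/(3\kappa)$. Then $1/T\le\nu\le1$, and $a_*^2$ is a constant multiple of $(\kappa/T)^{1/p}$. We may therefore assume $\delta\le\min\{1,c_2a_*^2\}$.

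Let $k$ be the largest even integer at most $d/(C_1\log T)$, with $C_1$ chosen below. The hypothesis on $d$ ensures $k\ge128\log T$. Put
$$A=\min\{c_3,\sqrt{1-\beta_2}/2\}\cdot\min\{1,\sqrt k\,a_*\}.$$
This determines the slow run and $n$. If $n=0$, apply Lemma 3 with $F=\|\cdot\|^2/2$ and $\mathbf y_1=\mathbf 0$. Otherwise we need to check the dimension condition of Lemma 4 when $\tau\le n$.

Let $g_j,\hat v_j$ refer to the slow run and $z_j$ to the seed run. We claim that
$$\hat v_\tau^{\,p}\ge c\nu\alpha_\tau .\tag{5}$$
If $\max\{\delta,g_j^2\}^p>(1-\beta)\nu\alpha_j/8$ for some $j<\tau$, this follows from (1), $\hat v_\tau\ge\delta$ and $\alpha_j\ge\alpha_\tau$.

Otherwise Lemma 2 applies to both runs for $j<\tau$, and $g_j^2\ge1\ge\delta$ there. The ratio $\pi_j=|g_j|/|z_j|$ then satisfies $\pi_1\ge1$ and $\pi_{j+1}\ge c'\nu\pi_j^{1-2p}$, for a constant $c'\le1$. By induction, $\pi_\tau\ge(c'\nu)^{1/(2p)}$. Together with $|z_\tau|>c_0a_\tau$ and (1), this proves (5).

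It follows that $\alpha_n>r_*\hat v_n^{\,p}\ge c\alpha_\tau/T$, with a constant independent of $k$ and $A$. Hence $1+\log_2(\alpha_\tau/\alpha_n)\le C\log T$, and the dimension condition holds for large enough $C_1$.

Lemma 4 and (4) now give $\|\mathbf y_t\|\ge A$ for $t\le n$. Lemma 3 yields an $L$-smooth, $L/\kappa$-strongly convex function with initial gap at most $L_0/2+2$. All of its first $T$ iterates have error at least
$$cA^2\ge c\min\Big\{1,\frac d{\log T}\Big(\frac\kappa T\Big)^{1/p}\Big\}.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

Set $\nu=5/\kappa$ and $k=\lfloor(d-1)/T\rfloor\ge d/(2T)$. Let $F$ be the sum of $k$ copies, on disjoint groups of coordinates, of
$$\sum_{i=1}^Tz_i^2-\frac12\sum_{i=1}^{T-1}z_iz_{i+1}.$$
Start each copy at $k^{-1/2}\mathbf e_1$. Give each unused coordinate the function $z^2/2$ and start it at zero. The Hessian of $F$ has spectrum in $[1,3]$, and $F(\mathbf y_1)=1$.

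Put $b_*=((1-\beta)/2)^{1/(2p)}a_*$ and $A=\frac12\sqrt{1-\beta_2}\min\{1,\sqrt k\,b_*\}$. We may assume $\delta\le b_*^2$.

Let $b_t$ be the absolute value of coordinate $t$ of a copy at time $t$. Coordinate $t+1$ receives its first nonzero gradient at time $t$, and that gradient has size $b_t/2$. For $t<n$, (1) and (4) give
$$b_{t+1}\ge\frac{(1-\beta)\alpha_tb_t}{2\max\{b_*,b_t\}^{2p}}\ge\frac{b_*^{2p}\,b_t}{\max\{b_*,b_t\}^{2p}}\ge\min\{b_t,b_*\}.$$
Thus $\|\mathbf y_t\|\ge\min\{1,\sqrt k\,b_*\}\ge A$ for $t\le n$.

Lemma 3 gives a function that is $15/4$-smooth and $15/(4\kappa)$-strongly convex. Its initial gap is at most $3$, and its error is at least $cA^2$ at all times $t\le T$. Rescaling by (3) finishes the proof. ∎

### A.3 Proof of Theorem 3

Translate so that the minimizer is $\mathbf 0$ and $f^*=0$. Define
$$h_t=f(\mathbf x_t),\quad \mathbf s_t=\mathbf x_t-\mathbf x_{t+1},\quad e_t=\langle\mathbf m_t,\mathbf s_t\rangle\ge0,\quad b=\frac\beta{1-\beta},\quad E_t=h_t+\frac b2e_{t-1},$$
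with $\mathbf s_0=\mathbf 0$ and $e_0=0$. Let $\gamma_t=(1-\beta)\alpha_t/(8\kappa)$. Set $N_t=0$ if $8\alpha_t\le\delta^p$, and $N_t=d(8\alpha_t)^{1/p}/(1-\beta_2)$ otherwise.

**Lemma 5.** Suppose $\delta\le1$, $\alpha_1\le1$ and $N_t\le\gamma_t$ for all $t$. Then, for all $t$, we have $E_t\le1$, $\|\hat{\mathbf v}_t\|_\infty\le2$, and
$$E_{t+1}\le2h_t+\|\mathbf s_t\|^2+\tfrac b2e_t,\tag{6}$$
$$\|\mathbf s_t\|^2\le\tfrac18e_t+N_t,\tag{7}$$
$$(1+\gamma_t)E_{t+1}\le E_t-\tfrac14e_t+\|\mathbf s_t\|^2\le E_t-\tfrac18e_t+N_t.\tag{8}$$

*Proof of Theorem 3.* If $\delta\ge\epsilon/d$, take $\alpha=\delta^p/8$. Then $N_t=0$, and (8) gives the result. The same argument with $\alpha=1/8$ gives the linear rate at $p=0$.

Now let $\delta<\epsilon/d$. Put $K=16(1+b)^2$ and $N=\epsilon/(8K+8)$, and define $\alpha$ by $d(8\alpha)^{1/p}/(1-\beta_2)=N$. Write $\gamma=\gamma_t$. Then $N_t\le N$, and the hypothesis on $\epsilon$ ensures $N\le\gamma$, so Lemma 5 applies. Suppose $h_t>\epsilon$ for all $t\le T$. We bound $T$.

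**A distance potential.** Let $P_t=\operatorname{diag}(\hat{\mathbf v}_t^{\,p})/\alpha$, so that $\mathbf m_t=P_t\mathbf s_t$. Define
$$\Psi_t=\tfrac12\|\mathbf x_t-b\,\mathbf s_{t-1}\|^2_{P_{t-1}},\qquad J_t=\tfrac12\|\mathbf x_t\|^2_{P_t-P_{t-1}}.$$
We have $\Psi_{t+1}=\frac12\|\mathbf x_t-(1+b)\mathbf s_t\|_{P_t}^2$ and $\mathbf g_t=(1+b)\mathbf m_t-b\,\mathbf m_{t-1}$. Expanding the squares gives
$$\Psi_{t+1}\le\Psi_t-\langle\mathbf g_t,\mathbf x_t\rangle+\tfrac12(1+b)^2e_t+J_t.$$
Also $\Psi_{t+1}\le4\kappa h_t/\alpha+(1+b)^2e_t$, because $\|\mathbf x_t\|^2\le2\kappa h_t$ and $P_t\preceq2I/\alpha$. Since $\langle\mathbf g_t,\mathbf x_t\rangle\ge h_t$, we obtain
$$(1+\gamma)\Psi_{t+1}\le\Psi_t-\tfrac12h_t+(1+b)^2e_t+J_t.\tag{9}$$

**A squared energy.** By (8), $E_t-E_{t+1}\ge\gamma E_{t+1}-N$. Hence $E_t^2\ge E_{t+1}^2+2E_{t+1}(\gamma E_{t+1}-N)$. Using (6) and (7),
$$(1+\gamma)\frac{E_{t+1}^2}N\le\frac{E_t^2}N+4h_t+\big(b+\tfrac14\big)e_t+2N.\tag{10}$$
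Set
$$W_t=\frac{\Psi_t+KE_t}N+\frac{E_t^2}{16N^2}.$$
In the corresponding combination of (8)–(10), the coefficient of $e_t$ is negative. Since $h_t>(8K+8)N$, we get
$$(1+\gamma)W_{t+1}\le W_t-1+J_t/N.\tag{11}$$

**Changes of the preconditioner.** Let
$$\lambda_t=\sum_{i=1}^d\log\frac{1+P_{t,ii}}{1+P_{t-1,ii}},\qquad\text{so that}\qquad\sum_t\lambda_t\le d\log(1+2/\alpha).$$
If $P_{t,ii}>P_{t-1,ii}$, then (2) gives $\hat v_{t,i}\le g_{t,i}^2\le2h_t$. In that case $1+P_{t,ii}\le C(dh_t/N)^p$.

We also have $P_{t,ii}-P_{t-1,ii}\le(1+P_{t,ii})\lambda_t$ and $h_t/N\le4\sqrt{W_t}$. With $q=(1-p)/2\ge1/4$, it follows that
$$J_t/N\le C\kappa d^p(h_t/N)^{1+p}\lambda_t\le\mu_tW_t^{1-q},\qquad\mu_t:=C\kappa d\lambda_t .$$
Put $M=1+\sum_{t\le T}\mu_t$, so that $M\le C\kappa d^2\log(1/\epsilon)$.

**Conclusion.** Drop the term $-1$ in (11) and take $q$-th powers. This gives
$$(1+\gamma)^qW_{t+1}^q\le W_t^q+\mu_t .$$
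Since $W_1\le C\epsilon^{-2}$, we have $W_t^q\le M$ for $T_0<t\le T$, where $T_0=\lceil C\gamma^{-1}\log(1/\epsilon)\rceil$. Summing (11) over these times yields
$$T-T_0\le M^{1/q}+M\cdot M^{(1-q)/q}\le2M^4 .$$
For $\epsilon\le(2\kappa d)^{-C}$ with $C$ large, $2M^4\le\epsilon^{-p}$. Hence $T\le C\kappa(d/\epsilon)^p\log(1/\epsilon)$. ∎

### A.4 Proof of Corollary 1

The upper bound is Theorem 3. For the lower bound, take
$$T=\big\lfloor c'\kappa\,(\delta+\epsilon\log(1/\epsilon)/d)^{-p}\big\rfloor$$
with $c'$ small. With the constants of the corollary chosen after $c'$, we have $\kappa\le T\le1/\epsilon$, $d\ge C\log^2T$ and $\delta\le c(\kappa/T)^{1/p}$. Theorem 1 therefore applies, and its bound exceeds $\epsilon$. ∎

### A.5 Proof of Theorem 4

We keep the notation of Section A.3. Let $\theta=c/\kappa^2$ with $c$ small. Stage $j=0,\dots,d$ uses the step size $c\,\theta^{2j}/(\kappa d)$ for $2n+1$ iterations, where $n\ge2$ is chosen below. Since $N_t/\gamma_t\le C\kappa d\alpha_t$, Lemma 5 applies. By (7) and (8), $\|\mathbf s_t\|\le C$ throughout.

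Regard the effective learning rate as infinite when $\hat v_t=0$. Each rate is nonincreasing and is multiplied by at most $\theta^2$ between stages. For each coordinate there is thus at most one stage in which its rate visits $(\theta,1/\theta)$ or jumps across that interval. In some stage, therefore, the coordinates split into a fixed set $S$ with rates at most $\theta$ and a fixed set $U$ with rates at least $1/\theta$.

Relabel the times of this stage as $-n,\dots,n$, and write $\gamma$ for its value of $\gamma_t$. For $-n<t\le n$,
$$\|\mathbf s_{t,S}\|^2\le\theta e_t,\qquad\|\mathbf g_{t,U}\|\le(1+b)\,\theta\,(\|\mathbf s_t\|+\|\mathbf s_{t-1}\|).$$
Strong convexity and smoothness give
$$\|\mathbf s_t\|^2/\kappa\le\langle\mathbf g_t-\mathbf g_{t+1},\mathbf s_t\rangle\le\|\mathbf s_t\|\big(\|\mathbf s_{t,S}\|+\|\mathbf g_{t,U}\|+\|\mathbf g_{t+1,U}\|\big).$$
For small $c$ and $|t|<n$, these inequalities imply
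$$\|\mathbf s_t\|^2\le\tfrac18\big(e_t+\|\mathbf s_{t-1}\|^2+\|\mathbf s_{t+1}\|^2\big).$$

Let $\omega_t=(1+\gamma/2)^{-|t|}$. Adjacent weights differ by a factor of at most $2$, so a weighted sum gives
$$\sum_{|t|<n}\omega_t\|\mathbf s_t\|^2\le\frac14\sum_{|t|<n}\omega_te_t+C\omega_n .$$
By the first inequality in (8),
$$\sum_{|t|<n}\omega_t\big((1+\gamma)E_{t+1}-E_t\big)\le C\omega_n .$$
Since $(1+\gamma)\omega_{t-1}-\omega_t\ge\gamma\omega_{t-1}/2$ and $0\le E_t\le1$, we conclude that $E_0\le C\omega_n/\gamma$.

In every stage $\gamma\ge(2\kappa)^{-Cd}$. So $n=\lceil(2\kappa)^{Cd}\log(1/\epsilon)\rceil$, with a larger $C$, gives $h_0\le E_0\le\epsilon$. ∎

## B Proof of Technical Lemmas

### B.1 Proof of Lemma 1

Let $q_t=(z_t)_++\eta$. We show by induction that $m_t\le2q_t$. This holds at $t_0$.

If it holds at $t$, then $z_{t+1}\ge z_t-2r_tq_t$. Hence $q_{t+1}\ge(1-2r_t)q_t\ge\frac{1+\beta}2q_t$, and
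$$m_{t+1}\le\Big(\frac{4\beta}{1+\beta}+1-\beta\Big)q_{t+1}\le2q_{t+1}.$$
The bound $z_{t+1}\ge z_t-2r_tq_t$ also gives $\min\{z_{t+1},0\}\ge\min\{z_t,0\}-2r_t\eta$. Summing proves the lemma. ∎

### B.2 Proof of Lemma 2

Suppose $|z_i|$ has at least tripled at each step up to time $j$. Then so has $|g_i|$. Hence $\bar g_j=|g_j|$ and $\sum_{i<j}|g_i|\le|g_j|/2$, which gives $|m_j|\ge(1-\beta)|g_j|/2$. By (1) and the hypothesis,
$$4|z_j|\le\frac{(1-\beta)\alpha_j|g_j|}{2\max\{\delta,g_j^2\}^p}\le|z_{j+1}-z_j|\le\frac{\alpha_j|g_j|^{1-2p}}{(1-\beta_2)^p}.$$
Thus $|z_{j+1}|$ lies between $3/4$ and $5/4$ times $|z_{j+1}-z_j|$. All the claims follow by induction. ∎

### B.3 Proof of Lemma 3

**A family of functions.** Fix a smooth function $\omega$ that equals $1$ on $[0,1/16]$ and $0$ on $[1/4,\infty)$. Let $\varphi(\mathbf z)=z_1\omega(\|\mathbf z\|^2)$. The norms of its gradient and Hessian are bounded by an absolute constant $C_\varphi\ge2$. Set $\ell=1/(4C_\varphi)$ and $c_1=(1-\beta)\ell/8$. For $|\theta|\le\ell$, define
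$$f_\theta(u,\mathbf y)=\chi(u)+F(\mathbf y)-\theta A^2\varphi(u/D,\mathbf y/A).$$

The last term has Hessian between $\pm\frac14\operatorname{diag}(\nu,I)$, and its $u$-derivative has size at most $\nu D/4$. The term and its gradient vanish when $|u|\ge D/2$ or $\|\mathbf y\|\ge A/2$.

So $f_\theta$ has the stated curvature bounds. Its gradient vanishes at $(\theta D,\mathbf 0)$, and therefore
$$f_\theta(u,\mathbf y)-f_\theta^*\ge\tfrac38\big(A^2(u/D-\theta)^2+\|\mathbf y\|^2\big).\tag{12}$$
The bound on the initial gap follows from $f_\theta^*=-\theta^2A^2/2$ and $\chi(u_1)\le9/8$.

The run on $f_0$ consists of the slow run and the run on $F$. Let $t_1$ be its first time in $(n,T]$ with $|u_{t_1}|<D/2$. If there is no such time, (12) shows that $f_0$ works. Otherwise $t_1\ge2$, the iterates through time $t_1$ are the same for every $\theta$, and (12) gives error at least $cA^2$ at all earlier times.

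**The slow coordinate after $t_1$.** From now on, $g_t,m_t,\hat v_t$ refer to the $u$-coordinate. When $|u_t|\le D$,
$$|g_t|\le2\nu D\le\sqrt{1-\beta_2}\le\sqrt{\hat v_1},$$
so $\hat v_t$ does not change, by (2). In particular, $r_{t_1}$ is independent of $\theta$, and every run has $r_t\le r_*$ for $t\ge t_1$.

Consider the motion caused by the old momentum alone:
$$\bar u_t=u_{t_1}-\frac{m_{t_1-1}}{\hat v_{t_1-1}^{\,p}}\sum_{j=t_1}^{t-1}\alpha_j\beta^{j-t_1+1},\qquad t_1\le t\le T.$$
This sequence is independent of $\theta$ and monotone. The size of each increment is at most $\beta$ times that of the previous one.

**Choosing $\theta$.** We claim that some $|\theta|\le\ell$ satisfies $|\bar u_t/D-\theta|\ge(1-\beta)\ell/2$ for all $t$. By symmetry, assume $\bar u_t$ is nondecreasing.

If $\bar u_T/D\le\ell/2$, take $\theta=\ell$. If $\bar u_{t_1}/D\ge-\ell/2$, take $\theta=-\ell$.

Otherwise consider the increment of $\bar u_t/D$ that starts from its last value below $-\ell/2$. This increment and the later ones sum to more than $\ell$, so it spans an interval of length at least $(1-\beta)\ell$. Choose a subinterval of exactly that length containing $-\ell/2$, and let $\theta$ be its midpoint. This proves the claim.

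**The run on $f_\theta$.** Let $t_2>t_1$ be the first time with $|u_{t_2}|>D$, or $T+1$ if there is none up to time $T$. For $t_1\le t<t_2$,
$$|u_t-\bar u_t|\le2\nu D\,Tr_*=2c_1D.$$
Hence $|u_t/D-\theta|\ge(1-\beta)\ell/4$ at these times.

If $t_2\le T$, assume by symmetry that $u_{t_2}>D$. Then $m_{t_2-1}<0$, and $g_t\le(u_t-D)_++2\nu D$ at all times. Since $r_*\le c_1\le(1-\beta)/4$, Lemma 1 applies to $u_t-D$. It gives $u_t\ge D-4c_1D\ge D/2$ for $t_2\le t\le T$.

In both periods, (12) gives error at least $cA^2$. ∎

### B.4 Proof of Lemma 4

We take $c_2\le c_0^2$. By Lemma 2, the seed run then at least triples in absolute value at each step $j<\min\{\tau,n\}$. If $\tau>n$, take $F=\|\cdot\|^2/2$ and use $k$ copies of the seed run, with all other coordinates zero. Then $\|\mathbf y_t\|\ge1$ for $t\le n$.

Assume now that $\tau\le n$. We prescribe vectors $\mathbf G_t$ and feed Padam the gradients $\mathbf g_t=\mathbf y_t+\mathbf G_t$. Put $\mathbf y_0=\mathbf G_0=\mathbf 0$. Let $B_t=\sqrt k\,a_t$ for $t\ge\tau$, and $B_t=0$ for $t<\tau$. Our goal is
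$$\|\mathbf G_t\|\le C_4B_t,\qquad\langle\mathbf G_t,\mathbf y_t-\mathbf y_j\rangle\ge2c_4B_t^2\qquad(0\le t,j\le n,\ j\ne t).\tag{13}$$

Split $[\tau,n]$ greedily into stages $[s,s']$ on which $\alpha_t>\alpha_s/2$. There are at most $1+\log_2(\alpha_\tau/\alpha_n)$ stages. Call the times in $\{s,s+1,s'\}\cap[s,s']$ *special*, and the other times of the stage *ordinary*.

Give each special time its own *spike block* of $k$ coordinates. Give each stage that has an ordinary time its own *cube block* of $k$ coordinates. These blocks fit in $\mathbb R^{d-1}$. All initial coordinates and all entries of $\mathbf G_t$ are zero unless specified below.

**Step 1: spike blocks.** Let $\Gamma\ge1$ be a large constant, fixed in Step 3, and take $c_2\le(1-\beta_2)/\Gamma^2$. The constants $c,C$ in Steps 1 and 2 do not depend on $\Gamma$.

In the block of a special time $t$, all coordinates have a common value $z_j$ at time $j$. Set $\mathbf G_t=\Gamma a_t\mathbf 1$ on this block, and prepare the block as follows.

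- If $t=\tau$, start it at $\pm k^{-1/2}\mathbf 1$, with the sign that makes $z_\tau>0$. Up to sign, it follows the seed run through time $\tau$, so $z_\tau>c_0a_\tau$.
- If $t>\tau$, set $\mathbf G_{t-1}=-a_{t-1}\mathbf 1/\Gamma$ on the block. It stays at zero through time $t-1$, and
$$z_t=(1-\beta)(1-\beta_2)^{-p}\,\Gamma^{2p-1}a_{t-1}.$$

In both cases, once $\Gamma^{2p}\ge2/(1-\beta)$,
$$z_t\ge c\Gamma^{2p-1}a_t,\qquad\max_{j<t}|z_j|\le z_t/2,\qquad\sum_{j<t}|g_j|\le z_t/2 .$$
Since $g_t=z_t+\Gamma a_t$, we get $m_t\ge(1-\beta)g_t/2$ and $(1-\beta_2)g_t^2\le\hat v_t\le g_t^2$. For large $\Gamma$ it follows that
$$z_t-z_{t+1}\ge\frac{1-\beta}2a_t,\qquad r_j\le(1-\beta_2)^{-p}\Gamma^{-2p}\le\frac{1-\beta}4\quad(j\ge t).$$

After time $t$ the gradient is $z_j$. So the momentum stays positive and $z_j$ decreases for as long as $z_j>0$. Suppose $z_j$ first becomes nonpositive at a time $j_0>t$. Then Lemma 1, applied to $-z_j$ with $\eta=0$, shows that it stays nonpositive.

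Consequently $z_t-z_j\ge c\Gamma^{2p-1}a_t$ for every $j\ne t$. The contribution of this block to $\langle\mathbf G_t,\mathbf y_t-\mathbf y_j\rangle$ is at least
$$c\,\Gamma^{2p}B_t^2 .\tag{14}$$

If $t>\tau$, the block also contributes at time $t-1$. In this case $g_t\le C\Gamma a_{t-1}$. If $j_0$ exists, then $m_{j_0-1}\le g_t$ and all later gradients are nonpositive. So $m_j\le\beta^{j-j_0+1}g_t$ for $j\ge j_0-1$. Whether or not $j_0$ exists, every $j$ therefore satisfies
$$z_j\ge-\frac{r_tg_t}{1-\beta}\ge-C\alpha_tg_t^{1-2p}\ge-C\Gamma^{1-2p}a_{t-1}.$$
The contribution to $\langle\mathbf G_{t-1},\mathbf y_{t-1}-\mathbf y_j\rangle$ equals $ka_{t-1}z_j/\Gamma$, which is at least
$$-C\,\Gamma^{-2p}B_{t-1}^2 .\tag{15}$$

**Step 2: cube blocks.** Choose $\boldsymbol\xi_1,\dots,\boldsymbol\xi_T\in\{\pm1\}^k$, each orthogonal to $\mathbf 1$, with $|\langle\boldsymbol\xi_t,\boldsymbol\xi_j\rangle|\le k/4$ for $j\ne t$. To see that they exist, take $\boldsymbol\xi_t=(\boldsymbol\zeta_t,-\boldsymbol\zeta_t)$ with independent uniform sign vectors $\boldsymbol\zeta_t$. By Hoeffding's inequality, a given pair fails with probability at most $2e^{-k/64}\le2/T^2$, and there are fewer than $T^2/2$ pairs.

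For the cube block of a stage $[s,s']$, define
$$\rho=\min\Big\{\frac{1-\beta}9,\frac{\sqrt{1-\beta_2}}2\Big\},\qquad V=\rho^{-1/p}a_s^2,\qquad\sigma=\frac{(1-\beta)\rho\sqrt V}{16},\qquad r_t=\frac{\alpha_t}{V^p}.$$
Then $r_t\le\rho$ for $t\ge s$. Within the stage, $r_t\ge\rho/2$, and both $\sigma$ and $\sqrt V$ are within constant factors of $a_t$. Set $\mathbf G_s=\sqrt{V/(1-\beta_2)}\,\mathbf 1$ on the block, so that $\hat{\mathbf v}_s=V\mathbf 1$ there.

We first define the motion along $\mathbf 1$. Let $z_t$ be at rest at zero through time $s$ and follow the scalar momentum recursion with rates $r_t$. Its gradient is $\sqrt{V/(1-\beta_2)}$ at time $s$ and $z_t$ afterwards. Lemma 1, applied to $-z_t$ from time $s+1$, gives $z_t\le0$. Hence $m_t\le\beta^{t-s}m_s$, and
$$0\ge z_t\ge-\rho\sqrt{V/(1-\beta_2)}\ge-\sqrt V/2 .$$

For the motion orthogonal to $\mathbf 1$, let $\mathbf w_t=\sigma\boldsymbol\xi_t$ at the ordinary times of this stage, and $\mathbf w_t=\mathbf 0$ at all other times. Put
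$$\mathbf q_t=\frac1{1-\beta}\Big(\frac{\mathbf w_t-\mathbf w_{t+1}}{r_t}+\beta\,\frac{\mathbf w_t-\mathbf w_{t-1}}{r_{t-1}}\Big)\qquad(s<t\le s'),$$
and $\mathbf q_t=\mathbf 0$ otherwise. The gradients $\mathbf q_t$ generate exactly the momentum $(\mathbf w_t-\mathbf w_{t+1})/r_t$. Moreover,
$$\|\mathbf q_t\|_\infty\le\frac{8\sigma}{(1-\beta)\rho}=\frac{\sqrt V}2 .$$

Set $\mathbf G_t=\mathbf q_t-\mathbf w_t$ on the block for $t>s$. By induction, the block is at $z_t\mathbf 1+\mathbf w_t$ and receives the gradient $z_t\mathbf 1+\mathbf q_t$. Indeed, this gradient has entries of size at most $\sqrt V$. So (2) keeps $\hat{\mathbf v}_t=V\mathbf 1$, and the update is linear with rate $r_t$.

For $t>s$, the vector $\mathbf q_t-\mathbf w_t$ is orthogonal to $\mathbf 1$. The block's contribution to $\langle\mathbf G_t,\mathbf y_t-\mathbf y_j\rangle$ is thus $\langle\mathbf q_t-\mathbf w_t,\mathbf w_t-\mathbf w_j\rangle$.

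If $t$ is ordinary and $i,j\ne t$, near-orthogonality gives $\langle\mathbf w_t-\mathbf w_i,\mathbf w_t-\mathbf w_j\rangle\ge k\sigma^2/4$. At an ordinary time the contribution is therefore at least
$$\Big(\frac1{4\rho}-\frac54\Big)k\sigma^2\ge k\sigma^2\ge cB_t^2.\tag{16}$$
At $t\in\{s+1,s'\}$ it is at least $-k\sigma\sqrt V/2\ge-CB_t^2$. At $t=s$ it is nonnegative, since $z_j\le0$. Outside the stage, $\mathbf G_t$ vanishes on the block.

**Step 3: interpolation.** For $t<\tau$ we have $\mathbf G_t=\mathbf 0$. For $t\ge\tau$, the vector $\mathbf G_t$ is nonzero on at most three blocks: the spike blocks of $t$ and $t+1$, and the current cube block. By (14)–(16), for all $j\ne t$,
$$\langle\mathbf G_t,\mathbf y_t-\mathbf y_j\rangle\ge\begin{cases}(c\Gamma^{2p}-C-C\Gamma^{-2p})B_t^2,&t\text{ special},\\(c-C\Gamma^{-2p})B_t^2,&t\text{ ordinary}.\end{cases}$$
Since $p>0$, a sufficiently large constant $\Gamma$ gives (13).

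We now use the convex case of the interpolation theorem of Taylor et al. (2017, Theorem 4). It states that finitely many triples $(\mathbf y_t,\mathbf G_t,\Phi_t)$ are the points, gradients and values of a convex $L'$-smooth function $\Phi$ if and only if
$$\Phi_j-\Phi_t-\langle\mathbf G_t,\mathbf y_j-\mathbf y_t\rangle\ge\frac1{2L'}\|\mathbf G_j-\mathbf G_t\|^2\qquad\text{for all }j,t.$$
Take $\Phi_t=c_4B_t^2$. For $j\ne t$, (13) shows that the left side is at least
$$c_4(B_j^2+B_t^2)\ge\frac{c_4}{2C_4^2}\|\mathbf G_j-\mathbf G_t\|^2 .$$
So $\Phi$ exists with $L'=C_4^2/c_4$.

Let $F=\frac12\|\cdot\|^2+\Phi$ and $L_0=1+L'$. Then $F$ is $1$-strongly convex and $L_0$-smooth, with minimum $F(\mathbf 0)=0$. Since $\nabla F(\mathbf y_t)=\mathbf y_t+\mathbf G_t$, Padam on $F$ follows the prescribed trajectory, which starts at a unit vector.

For $t<\tau$, the growth of the seed run gives $\|\mathbf y_t\|\ge1$. For $\tau\le t\le n$, (13) with $j=0$ gives $\|\mathbf y_t\|\ge(2c_4/C_4)\sqrt k\,a_t$. ∎
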